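# A Sharp Uniqueness and Complexity Threshold for Tilted Distributional Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A distributional critic can be made conservative by weighting each Bellman endpoint $y$ by $e^{-\eta y}$. The resulting target is known to be well defined when one backup is a Wasserstein contraction. However, the tilt is reapplied at every backup, and nothing is known once that condition fails. Our key observation is that a tilted backup is exactly conjugate to an ordinary one. For rewards in $[0,R]$, evaluation of a fixed policy is then governed by $b=\eta R\gamma^2/(1-\gamma)^2$. We prove that uniqueness and tractability end at the same critical value $b_c(\gamma)$. For $b\le b_c$, every finite MDP has a unique tilted fixed point, and approximate fixed points can be found in polynomial time. For $b>b_c$, uniqueness fails and the problem is PPAD-complete at constant accuracy. The critical value lies in $[1,15)$ for every discount and tends to $\log 9$ as $\gamma\to0$. The transition is not the loss of contraction, which has already occurred at $b=1/2$.

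## 1 Introduction

Policy evaluation is the well-behaved part of distributional reinforcement learning. For a fixed policy, the Bellman operator contracts to a unique return law (Bellemare et al., 2017). Conservative critics alter this operator, for example by truncating or shifting quantiles (Kuznetsov et al., 2020; Iwaki and Osogami, 2026). Posterior-Averaged Bellman Flow Matching instead reweights endpoints according to their values (Li et al., 2026), with the soft tilt $g_\eta(y)=e^{-\eta y}$ as its main example.

Li et al. prove uniqueness of the target when the reweighting is $L_g$-Lipschitz and $\gamma L_g<1$. They do not evaluate $L_g$ or consider the remaining case. We ask how much tilt policy evaluation can absorb before its target stops being unique or computable.

The closest earlier result concerns scalar critics. Generalized value iteration converges for nonexpansive backups (Littman and Szepesvári, 1996), whereas the Boltzmann backup can have several fixed points (Asadi and Littman, 2017). A scalar critic keeps only the mean after reweighting. A distributional critic passes the whole reweighted law to the next backup, so the tilts accumulate. PPAD-hardness is known for stationary equilibria of stochastic games (Daskalakis et al., 2022), but our problem has one fixed policy and no maximization. Its answer resembles the computational transition of the hard-core model, where efficient approximation ends at the uniqueness threshold (Weitz, 2006; Sly, 2010).

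We make three contributions:

- **Convergence beyond contraction.** We find the exact Lipschitz constant of a tilted backup and show that contraction requires $b<1/2$. The iteration nevertheless converges geometrically for all $b<1$.
- **A sharp transition.** One critical value separates uniqueness and polynomial-time evaluation from nonuniqueness and PPAD-completeness.
- **Location of the transition.** We determine the critical tilt within a factor of 15 for every discount, and exactly as $\gamma\to0$. At long horizons, nonuniqueness occurs for every positive continuous reweighting with a negative derivative somewhere.

## 2 Preliminaries

This section defines the tilted operator and its evaluation problem.

### 2.1 Tilted Bellman Operators

Fix a finite MDP, a policy $\pi$, and $\gamma\in(0,1)$. An *edge* $e\in E(s)$ is an action at $s$ together with a transition outcome. It has probability $p_e$, reward $Rr_e$ with $r_e\in[0,1]$, and successor $s_e$. Termination is an absorbing state with zero reward. We divide returns by $\Delta=R/(1-\gamma)$, so their laws belong to the set $\mathcal P$ of probability measures on $[0,1]$.

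Write $\nu(f)=\int f\,d\nu$ and $c_e=(1-\gamma)r_e$. Let $A_r\nu$ be the law of $(1-\gamma)r+\gamma X$ for $X\sim\nu$. For $\eta>0$, define

$$
\mathcal E_\theta\nu(dz)=\frac{e^{-\theta z}\nu(dz)}{\nu(e^{-\theta z})},\qquad
B_r=\mathcal E_{\eta\Delta}A_r,\qquad
(\mathcal TV)_s=\sum_{e\in E(s)}p_eB_{r_e}V_{s_e}.
$$

Thus each transition-conditional endpoint law is tilted, as in Li et al. (2026, Appendix B.5). We state the operator for $V_s=\sum_a\pi(a\mid s)\operatorname{Law}Z(s,a)$. Its fixed points are in bijection with those of the state–action operator. Throughout,

$$
b=\frac{\eta R\gamma^2}{(1-\gamma)^2},\qquad \beta=\frac b\gamma,\qquad a=(1-\gamma)\beta .
$$

### 2.2 Approximate Evaluation

Let $\bar W_1$ be the maximum of $W_1$ over states. An *$\varepsilon$-fixed point* satisfies $\bar W_1(V,\mathcal TV)\le\varepsilon$. In complexity statements, $\gamma$ and $b$ are fixed rationals. The input is a list of edges with rational $p_e,r_e$, together with $1/\varepsilon$ in unary. The output is a finitely supported $\varepsilon$-fixed point.

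## 3 Main Results

### 3.1 Conjugacy to Ordinary Evaluation

One further tilt removes the reweighting from the backup. Define

$$
\sigma_s=\mathcal E_\beta V_s,\qquad K_s(\theta)=\log\sigma_s(e^{\theta z}),\qquad x_s=K_s(b).
$$

**Proposition 1 (Conjugacy).** *We have $B_r=\mathcal E_{-\beta}A_r\mathcal E_\beta$. The update $V^+=\mathcal TV$ is equivalent to*

$$
\sigma_s^+=\sum_{e\in E(s)}Q_e(x)A_{r_e}\sigma_{s_e},\qquad Q_e(x)\propto p_e\,e^{-\beta c_e-x_{s_e}}. \tag{1}
$$

*Let $\Psi_s(x)$ be the value of $K_s(b)$ for the ordinary return law under the edge probabilities $Q(x)$. Then $\Psi$ is real analytic, and the fixed points of $\mathcal T$ are in bijection with those of $\Psi$. At least one exists.*

Tilted evaluation is therefore ordinary evaluation of a pessimistic chain that depends on the critic. The chain avoids successors with large $x_s$, and $x_s/b$ is a risk-*seeking* value of that same chain. This feedback is what can destroy uniqueness. Appendix A.1 gives the proof.

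### 3.2 Convergence Beyond Contraction

Appendix A.1 also shows that the exact $W_1$-Lipschitz constant of $B_r$ is

$$
\gamma(1+a)e^{a}>\gamma+2b(1-\gamma),
$$

and that $B_r$ is not Lipschitz in $W_p$ for any $p>1$. The criterion of Li et al. can thus apply only when $b<1/2$.

**Theorem 1 (Geometric convergence).** *If $b<1$, then in every finite MDP*

$$
\bar W_1(\mathcal T^nV,\mathcal T^nV')\le C\,\bigl[1-(1-\gamma)(1-b)\bigr]^n\,\bar W_1(V,V'),
$$

*where $C$ depends only on $\gamma$.*

The one-step Lipschitz constant can be arbitrarily large in this regime, since it diverges as $\gamma\to0$ with $b$ fixed. The proof in Appendix A.2 controls entire trajectories through a covariance identity.

### 3.3 The Uniqueness and Complexity Transition

**Theorem 2 (Sharp transition).** *For each $\gamma\in(0,1)$ there is a number $b_c(\gamma)$ with the following properties.*

1. *If $b\le b_c(\gamma)$, then $\mathcal T$ has exactly one fixed point in every finite MDP. An $\varepsilon$-fixed point can be computed in polynomial time, using $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps over the edges. The implied constant is independent of the MDP.*
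2. *If $b>b_c(\gamma)$, then $\mathcal T$ has more than one fixed point in some finite MDP. For some constant $\varepsilon_0(\gamma,b)>0$, finding an $\varepsilon_0$-fixed point is PPAD-complete. Both statements hold with deterministic transitions and a stochastic policy.*

The algorithm mixes a small amount of the uniform law into every backup, as in the anchored iteration of Halpern (1967). The proof in Appendices A.4–A.6 considers how strongly the output can depend on these anchors. If the dependence is bounded over all MDPs, anchoring forces convergence. Otherwise, feeding an output back into the anchors creates an amplifier, from which logic gates can be built.

**Theorem 3 (Location of the transition).** *For every $\gamma\in(0,1)$,*

$$
1\le b_c(\gamma)\le\min_{T\in\mathbb N,\;T\ge1}\frac{\log9}{\gamma^{T-1}(1-\gamma^T)^2}\le\frac{27}{4}\log 9<15 .
$$

*Moreover, $b_c(\gamma)\to\log9$ as $\gamma\to0$.*

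The largest tilt that is safe in every MDP is therefore of order $(1-\gamma)^2/(\gamma^2R)$. Another smooth weight function does not avoid the problem.

**Corollary 1 (General reweighting).** *Let $g:\mathbb R\to(0,\infty)$ be continuous, with $g'(y_0)<0$ at some point $y_0$. For every $\gamma$ sufficiently close to one, the Bellman operator reweighted by $g$ has more than one fixed point in some finite MDP with real rewards.*

## 4 Controlled Examples

### 4.1 Two Copies of a Bernoulli Process

Take two states with the same policy. One action pays zero and stays, and the other pays $R$ and switches state. Each action lasts $T$ deterministic steps and pays its reward at every step. The two states have identical true return laws.

**Proposition 2 (Symmetry breaking).** *If $b\gamma^{T-1}(1-\gamma^T)^2>\log9$, then for some policy this MDP has at least three tilted fixed points. Two of them assign different laws to the two states. If the destinations of the actions are exchanged, the iteration has a nonconvergent trajectory.*

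The proof is in Appendix A.3.

### 4.2 Size of the Critical Tilt

Li et al. report tilt strengths $0.1$, $0.3$, and $0.6$ at $\gamma=0.99$. Read as values of $\eta\Delta$, these give $b\approx9.8$, $29$, and $59$, so the last two are supercritical. This is a worst-case statement and does not imply nonuniqueness on their benchmark.

For comparison, a scalar critic would average successor action values $q_j$ with weights $w_j\propto\pi_je^{-\gamma\eta q_j}$. This average $\bar q$ has partial derivatives $w_j[1-\gamma\eta(q_j-\bar q)]$. They sum to one and are nonnegative when $\gamma\eta\Delta\le1$. The scalar backup therefore contracts up to $b=\gamma/(1-\gamma)$. Retaining the distribution reduces the safe tilt by at least the order of the horizon.

## 5 Conclusion

Tilted distributional evaluation has one transition at which uniqueness and tractability are both lost. It occurs strictly after contraction fails, when $\eta R\gamma^2/(1-\gamma)^2$ is of constant order. The results concern the population operator, without sampling or approximation error. We have not determined $b_c(\gamma)$ at a fixed discount, and the constants in Theorem 2 are not explicit. For $1\le b\le b_c$, convergence of the iteration without anchoring remains open.

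## References

- K. Asadi and M. Littman. An alternative softmax operator for reinforcement learning. ICML, 2017.
- M. Bellemare, W. Dabney, and R. Munos. A distributional perspective on reinforcement learning. ICML, 2017.
- A. Borel and A. Haefliger. La classe d'homologie fondamentale d'un espace analytique. *Bull. Soc. Math. France*, 1961.
- F. Browder and C. Gupta. Topological degree and nonlinear mappings of analytic type in Banach spaces. *J. Math. Anal. Appl.*, 1969.
- C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. arXiv:2204.03991, 2022.
- A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022.
- K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM J. Comput.*, 2010.
- B. Halpern. Fixed points of nonexpanding maps. *Bull. AMS*, 1967.
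- K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks*, 1991.
- R. Iwaki and T. Osogami. Distorted distributional policy evaluation for offline reinforcement learning. arXiv:2601.01917, 2026.
- A. Kuznetsov, P. Shvechikov, A. Grishin, and D. Vetrov. Controlling overestimation bias with truncated mixture of continuous distributional quantile critics. ICML, 2020.
- A. Lasota and J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. *Trans. AMS*, 1973.
- Z. Li, Y. Wang, H. Wang, Z. Li, and Z. Zuo. Posterior-averaged Bellman flow matching for distributional critics. arXiv, 2026.
- M. Littman and C. Szepesvári. A generalized reinforcement-learning model: Convergence and applications. ICML, 1996.
- S. Łojasiewicz. Triangulation of semi-analytic sets. *Ann. Scuola Norm. Sup. Pisa*, 1964.
- A. Sly. Computational transition at the uniqueness threshold. FOCS, 2010.
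- D. Sullivan. Combinatorial invariants of analytic spaces. *Liverpool Singularities Symposium I*, 1971.
- D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006.

## A Theoretical Analysis

For a signed measure $\xi$ of mass zero, let $\|\xi\|=\sup\{\xi(f):\operatorname{Lip}f\le1\}$, so that $W_1(\mu,\nu)=\|\mu-\nu\|$. Derivatives are taken in the completion of this normed space, and a dot denotes a directional derivative. Each tilt is a ratio of bounded affine maps and is therefore smooth near $\mathcal P$. Unless stated otherwise, the positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $(\gamma,b)$.

### A.1 Tilts and Conjugacy

**Lemma 1 (Lipschitz constant of a tilt).** *The exact $W_1$-Lipschitz constant of $\mathcal E_\theta$ on $\mathcal P$ is $(1+|\theta|)e^{|\theta|}$. For $\theta\ne0$ and $p>1$, the map is not $W_p$-Lipschitz.*

*Proof.* By reflection, assume $\theta\ge0$. The derivative at $\nu$ satisfies

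$$
(D\mathcal E_\theta\,\xi)(f)=\xi\!\left(\frac{e^{-\theta z}\,[f(z)-(\mathcal E_\theta\nu)(f)]}{\nu(e^{-\theta z})}\right). \tag{2}
$$

The integrand has Lipschitz constant at most $(1+\theta)e^\theta\operatorname{Lip}f$. Integration along a segment gives the upper bound.

The laws $\epsilon\delta_0+(1-\epsilon)\delta_1$ and $\epsilon\delta_t+(1-\epsilon)\delta_1$ have distance $\epsilon t$. Their tilts have distance $\epsilon e^\theta[t+(1-t)(1-e^{-\theta t})]+O(\epsilon^2)$. Letting $\epsilon\to0$ and then $t\to0$ proves sharpness. For $\epsilon=1/2$, their $W_p$ distance is at most $t$. After tilting, mass of order $t$ must travel a distance at least $1-t$, which proves the last claim. ∎

*Proof of Proposition 1.* A change of variables gives $A_r\mathcal E_\theta=\mathcal E_{\theta/\gamma}A_r$. Since $\beta/\gamma-\beta=\eta\Delta$, the conjugacy follows. In particular, with $w=\gamma^m$,

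$$
B_r^m\nu=\operatorname{Law}\bigl((1-w)r+wX\bigr),\qquad X\sim\mathcal E_{\beta(1-w)}\nu . \tag{3}
$$

Thus $m$ backups with the same reward form one backup with discount $\gamma^m$ and the same $\beta$. The case $m=1$ and Lemma 1 give the Lipschitz constant in Section 3.2.

The conjugacy also gives

$$
(B_{r_e}V_{s_e})(e^{-\beta z})=\frac1{(A_{r_e}\sigma_{s_e})(e^{\beta z})}=e^{-\beta c_e-x_{s_e}}. \tag{4}
$$

Applying $\mathcal E_\beta$ to $(\mathcal TV)_s$ proves (1). With $x$ frozen, (1) is a $\gamma$-contraction. Its solution yields a fixed point of $\mathcal T$ with the given $x$ exactly when $x=\Psi(x)$.

For analyticity, let $\mathbf M_\theta(s,s')=\sum_{e:s\to s'}Q_e(x)e^{\theta c_e}$. The frozen solution satisfies

$$
e^{K(\theta)}=\lim_n\mathbf M_\theta\mathbf M_{\gamma\theta}\cdots\mathbf M_{\gamma^n\theta}\mathbf 1 .
$$

For complex $x$ near a real point, $\sum_eQ_e=1$ and $\sum_e|Q_e|\le\gamma^{-1/2}$ at every state. Successive terms then differ by $O(\gamma^{n/2})$, locally uniformly in $(x,\theta)$. The limit is jointly analytic and is positive for real arguments. Finally, every coordinate of $\Psi$ lies in $[0,b]$, so Brouwer's theorem gives a fixed point. ∎

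### A.2 Covariance Bound and Geometric Convergence

*Proof of Theorem 1.* Interpolate linearly between the two initial conjugated laws, and let a dot denote the derivative along this segment. For $\theta\in[0,b]$, set $J^n_s(\theta)=K^n_s(\theta)-K^n_s(b)$. Up to a term independent of $\theta$, equation (1) gives

$$
J^n_s(\theta)=\log\sum_{e\in E(s)}p_e\exp\bigl[(\theta-\beta)c_e+J^{n-1}_{s_e}(\gamma\theta)\bigr].
$$

Let $P^n_e(\theta)$ be the normalized summands, and put $h^n=\dot J^n$. Since $h^n_s(b)=0$,

$$
h^n_s(\theta)=\sum_eP^n_e(\theta)h^{n-1}_{s_e}(\gamma\theta)-\zeta^n_s,\qquad
\zeta^n_s=\sum_eP^n_e(b)h^{n-1}_{s_e}(\gamma b). \tag{5}
$$

With $D_n=\max_{s,\theta}|\partial_\theta h^n_s(\theta)|$, we have $|h^n|\le bD_n$ and $|\zeta^n|\le(1-\gamma)bD_{n-1}$.

Starting at $S_0=s$, draw edges $e_k\sim P^{n-k}(\gamma^k\theta)$ for $k<n$, with successors $S_{k+1}$. Then draw $X_n\sim\mathcal E_{-\gamma^n\theta}\sigma^0_{S_n}$ and set $X_k=c_{e_k}+\gamma X_{k+1}\in[0,1]$. The likelihood ratios telescope, so this path law has density $\exp[\theta X_0-K^n_s(\theta)]$ relative to the one at $\theta=0$.

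Write $H_k=h^{n-k}_{S_k}(\gamma^k\theta)$ and $W=H_n-\sum_{j<n}\zeta^{n-j}_{S_j}$. Unrolling (5) gives $h^n_s(\theta)=\mathbb EW$, and hence

$$
\partial_\theta h^n_s(\theta)=\gamma^n\,\mathbb E\bigl[(h^0_{S_n})'(\gamma^n\theta)\bigr]+\operatorname{Cov}(X_0,W).
$$

Equation (5) also gives $\mathbb E[W\mid e_0,\dots,e_k]=H_{k+1}-\sum_{j\le k}\zeta^{n-j}_{S_j}$. Expanding $X_0=\sum_{k<n}\gamma^kc_{e_k}+\gamma^nX_n$ and collecting terms yields

$$
\operatorname{Cov}(X_0,W)=\gamma^n\operatorname{Cov}(X_n,H_n)+\sum_{k<n}\gamma^k\Bigl[\operatorname{Cov}(c_{e_k},H_{k+1})-\operatorname{Cov}\bigl(X_k,\zeta^{n-k}_{S_k}\bigr)\Bigr].
$$

If $X\in[0,l]$, then $|\operatorname{Cov}(X,Y)|\le\frac l2\sup|Y|$. Therefore

$$
D_n\le\gamma^n(1+b/2)D_0+(1-\gamma)b\sum_{k<n}\gamma^kD_{n-1-k}.
$$

Induction gives $D_n\le(1+b/2)D_0\,\omega^n$, where $\omega=\gamma+(1-\gamma)b$.

Let $d_n$ be the $\bar W_1$ distance between the two conjugated iterates. Lemma 1 gives $D_0\le2e\,d_0$. Since $x^n=-J^n(0)$, the two vectors $x^n$ differ by at most $3e\,b\,\omega^nd_0$ in each coordinate. The corresponding edge laws $Q$ differ by at most this much in total variation. Hence

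$$
d_{n+1}\le\gamma d_n+3e\,b\,\omega^nd_0,\qquad\text{and so}\qquad d_n\le\Bigl(1+\frac{3e}{1-\gamma}\Bigr)\omega^nd_0 .
$$

Lemma 1 transfers the bound to $V$, using $\beta<1/\gamma$. ∎

### A.3 Explicit Nonuniqueness and the Short-Horizon Bound

*Proof of Proposition 2.* By (3), we may replace each action by one step with discount $\rho=\gamma^T$ and the same $\beta$. Put $y=x_1-x_2$. Under $Q$, the odds of switching are $qe^y$ at state 1 and $qe^{-y}$ at state 2. The policy can be chosen to give any $q>0$.

For the frozen chain, define

$$
u_k=y-K_1(\rho^k\beta)+K_2(\rho^k\beta),\qquad q_k=q\,e^{\beta(1-\rho)\rho^k}.
$$

Fixed points correspond to zeros of the continuous odd function $y\mapsto u_1$. Conditioning on the first edge gives

$$
u_k=d+f_{q_k}(u_{k+1}),\qquad d=\log\frac{1+qe^y}{1+qe^{-y}},\qquad f_t(u)=\log\frac{e^u+t}{1+te^u}.
$$

Here $f_t(0)=0$, $f_t'(0)=(1-t)/(1+t)$, and $f_{1/t}=-f_t$. The function $f_t(u)$ increases in $u$ when $t<1$ and decreases in $t$ when $u>0$.

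Choose $q_2=1/3$. The hypothesis says $q_1/q_2>9$, so $q_1>3$. Let $y>0$. Since $u_k\to y$ and $q_k\le1/3$ for $k\ge2$, backward induction gives $u_k\ge d>0$ for all $k\ge2$. Thus $u=\inf_{k\ge2}u_k$ satisfies $u\ge d+f_{1/3}(u)$. As $y\downarrow0$ we have $u\le u_2\to0$, and hence $u\ge(2-o(1))d$. For small $y>0$, it follows that

$$
u_1\le d-f_{1/q_1}(u)\le\Bigl(1-2\,\frac{q_1-1}{q_1+1}+o(1)\Bigr)d<0 .
$$

For $y>\beta$ we have $u_1>0$. There are therefore zeros at $0$ and at $\pm y_*$ for some $y_*>0$. When the destinations are exchanged, $T$ iterations swap the two laws of an asymmetric fixed point. This trajectory does not converge. ∎

**Lemma 2 (Short-horizon uniqueness).** *If $2\sum_{k\ge0}\tanh(b\gamma^k/4)<1$, then the fixed point is unique in every finite MDP.*

*Proof.* For the frozen chain, let $P_e(\theta)\propto Q_e\exp[\theta c_e+K_{s_e}(\gamma\theta)]$. Differentiation in $x$ gives

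$$
\dot K_s(\theta)=\sum_eP_e(\theta)\dot K_{s_e}(\gamma\theta)-\sum_e\bigl(P_e(\theta)-Q_e\bigr)\dot x_{s_e}.
$$

The numbers $\log(P_e(\theta)/Q_e)$ lie in an interval of length $\theta$, which implies the standard bound $\|P(\theta)-Q\|_1\le2\tanh(\theta/4)$. By joint analyticity, $\dot K(\theta)\to0$ as $\theta\to0$. Unrolling from $\theta=b$ shows that $\Psi$ is a contraction in the maximum norm. ∎

### A.4 Anchored Systems and Bounded Gain

Let $U$ be the uniform law on $[0,1]$. An *anchored system* on a finite state set is a map

$$
(\mathcal SV)_s=\lambda U+q_s\mu_s+\sum_{e\in E(s)}p_eB_{r_e}V_{s_e}.
$$

Here $\lambda\in(0,1)$, the laws $\mu_s$ are constant, and the weights are nonnegative and sum to one.

Unroll $(\mathcal S^nV^0)_s$ into a tree. A node $v$ has depth $|v|$ and law $V_v$. If $|v|<n$, it also has its own copy of $U$, called its *anchor*. Given a Lipschitz function $f$ at the root, the chain rule yields functions $f_v$ such that perturbing $V_v$ by $\xi$ changes $V_{\rm root}(f)$ at rate $\xi(f_v)$. By (2) and (3), the child $v'$ along edge $e$ has

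$$
f_{v'}(z)=p_e\,\frac{e^{-az}}{V_{v'}(e^{-az})}\Bigl[f_v(c_e+\gamma z)-(B_{r_e}V_{v'})(f_v)\Bigr]. \tag{6}
$$

Define the *gain*

$$
G=\sup\ \lambda\sum_{|v|<n}\operatorname{Lip}f_v\ \in[1,\infty],
$$

where the supremum is over all anchored systems, all $n,s,V^0$, and all $f$ with $\operatorname{Lip}f\le1$. Equivalently, $G$ is the supremum of $\|\dot V_{\rm root}\|$ when each anchor is separately perturbed in a direction of norm at most one.

**Lemma 3 (Anchoring forces convergence).** *If $G<\infty$, every anchored system satisfies $\operatorname{Lip}(\mathcal S^n)\le(CG/\lambda)(1-\lambda/G)^{n-1}$. In particular, it has a unique fixed point.*

*Proof.* Take $\operatorname{Lip}f\le1$. Put $\alpha_k=\sum_{|v|=k}\operatorname{Lip}f_v$ and $\Sigma_j=\lambda\sum_{k=j}^{n-1}\alpha_k$. Applying the definition of $G$ to the subtrees at depth $j$ gives $\Sigma_j\le G\alpha_j$. Hence

$$
\Sigma_{j+1}=\Sigma_j-\lambda\alpha_j\le(1-\lambda/G)\Sigma_j .
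$$

Thus $\lambda\alpha_{n-1}\le G(1-\lambda/G)^{n-1}$, and (6) gives $\alpha_n\le C\alpha_{n-1}$. The number $\alpha_n$ bounds the derivative of $V_{\rm root}(f)$ with respect to $V^0$. Integration along a segment proves the claim. ∎

Uniqueness need not survive a limit in general. Here it survives $\lambda\to0$ because $\Psi$ is analytic. We use two facts about a nonempty compact real-analytic set $Z\subset\mathbb R^N$ of dimension $d$. It is triangulable, and hence a retract of a neighborhood (Łojasiewicz, 1964). It also satisfies $H_d(Z;\mathbb Z/2)\ne0$ (Borel and Haefliger, 1961; Sullivan, 1971). The approximation step below follows Browder and Gupta (1969).

**Lemma 4 (Removing the anchor).** *If $G<\infty$, then $\mathcal T$ has a unique fixed point in every finite MDP.*

*Proof.* Conjugate the map $(1-\lambda)\mathcal T+\lambda U$. This gives (1) with unnormalized edge weights $(1-\lambda)p_ee^{-\beta c_e-x_{s_e}}$ and an extra component $\mathcal E_\beta U$ of weight $\lambda U(e^{-\beta z})$. Freezing $x$ again gives a contraction, and defines a map $\Psi_\lambda$ with coordinates in $[0,b]$. It is jointly continuous in $(\lambda,x)$, with $\Psi_0=\Psi$. Put $\Xi_\lambda(x)=x-\Psi_\lambda(x)$.

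Fix $\lambda>0$ and a vector $y$. The solutions of $\Xi_\lambda(x)=y$ correspond bijectively, through $x=y+K(b)$, to the fixed points of another system. That system multiplies each edge weight by $e^{-y_{s_e}}$ and renormalizes at each state. It is anchored, because any weight on $U$ above the minimum over states can be treated as a constant law. By Lemma 3, $\Xi_\lambda$ is a bijection. It is continuous and proper, so it is a homeomorphism.

Let $Z=\Xi_0^{-1}(0)$, and let $O$ be an open neighborhood that retracts onto $Z$. Choose $\epsilon\in(0,1)$ with $\|\Xi_0\|_\infty\ge2\epsilon$ outside $O$. Choose $\lambda>0$ so that $\|\Xi_\lambda-\Xi_0\|_\infty<\epsilon$ on the cube with coordinates in $[-1,b+1]$. Then

$$
Z\subset\{x:\|\Xi_\lambda(x)\|_\infty<\epsilon\}\subset O .
$$

The middle set is homeomorphic to an open cube, so its retract $Z$ is contractible. The homology statement forces $d=0$. A connected zero-dimensional analytic set is a single point. ∎

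### A.5 Unbounded Gain and Logic Gates

A *formula* is a map $\mathcal P^k\to\mathcal P$ built from finitely many backups, mixtures, and constant laws, in which each occurrence of an input passes through a backup. A map is *realizable* if it is a uniform limit of formulas. By uniform continuity, realizable maps are closed under composition, and their arguments may be mixed with each other and with constants.

We first need an inequality of the type introduced by Lasota and Yorke (1973). Write $\operatorname{osc}f=\max f-\min f$.

**Lemma 5 (Oscillation controls gain).** *In every unrolled anchored system,*

$$
\sum_{|v|<n}\operatorname{Lip}f_v\le C\Bigl(\operatorname{Lip}f+\sum_{|v|<n}\operatorname{osc}f_v\Bigr).
$$

*Proof.* Let $N_v=V_v(e^{-\beta z})\operatorname{ess\,sup}_ze^{\beta z}|f_v'(z)|$, which is within a factor $e^\beta$ of $\operatorname{Lip}f_v$. By (3),

$$
\frac{V_{v'}(e^{-\beta z})}{V_{v'}(e^{-az})}=e^{\beta c_e}(B_{r_e}V_{v'})(e^{-\beta z}).
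$$

Differentiating (6) and using $\beta-a=\gamma\beta$ therefore gives

$$
N_{v'}\le p_e(B_{r_e}V_{v'})(e^{-\beta z})\Bigl[\gamma\operatorname{ess\,sup}_ze^{\beta z}|f_v'(z)|+ae^\beta\operatorname{osc}f_v\Bigr].
$$

The prefactors sum to at most $V_v(e^{-\beta z})\le1$. Thus $\sum_{v'}N_{v'}\le\gamma N_v+ae^\beta\operatorname{osc}f_v$. Summing over $v$ and rearranging proves the claim. ∎

**Lemma 6 (An inverting amplifier).** *Suppose $b\ge1$ and $G=\infty$. There is a realizable map $F:\mathcal P\to\mathcal P$ with Lipschitz derivative and a fixed point $\nu_*$, such that $L=DF(\nu_*)$ satisfies*

$$
\Lambda^{-k}L^k\longrightarrow u_*\otimes\varphi
$$

*in operator norm. Here $\Lambda<-1$, and $\varphi$ is a bounded linear functional with $\varphi(u_*)=1$.*

*Proof.* We convert a large gain into a feedback loop while losing only constant factors.

**Selecting a tree.** Perturb each anchor of a tree in a direction of norm at most one. Let $\Gamma$ be the supremum of $|\dot x_v|$ over these perturbations and all nodes. By (4), $\sigma_v$ is a mixture of the laws $A_{r_e}\sigma_{v'}$, a tilted anchor, and a constant. The logarithms of the unnormalized weights have derivatives of size at most $\Gamma+C$. Hence

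$$
\|\dot\sigma_v\|\le\gamma\max_{v'}\|\dot\sigma_{v'}\|+C(1+\Gamma),
$$

which gives $\|\dot V_v\|\le C(1+\Gamma)$ at every node. Since $G=\infty$, we can make $\Gamma$ arbitrarily large. Pass to a subtree whose root attains $\Gamma$.

At the root, $x=\log V(e^{-az})-\log V(e^{-\beta z})$. Let $f$ be its gradient in $V$. Then $\operatorname{Lip}f\le C$ and $\lambda\sum_v\operatorname{Lip}f_v=\Gamma$, where the sum is over nodes with anchors. For large $\Gamma$, Lemma 5 gives $\lambda\sum_v\operatorname{osc}f_v\ge c\Gamma$.

Let $I_v=[r_v,r_v']$ be the interval between a minimizer and a maximizer of $f_v$. One sign of $f_v(r_v')-f_v(r_v)$ accounts for at least half of the total oscillation. Shrink the intervals of the other sign to points. The anchor perturbations $\delta_{r_v'}-\delta_{r_v}$ now give $|\dot x|\ge c\Gamma$ at the root.

**Reading the output.** Let $\ell(\nu)$ be the mean of $\mathcal E_\beta\nu$. For the root law $V$ and $i,j\in\{0,1\}$, put

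$$
M_j=(B_0V)(z^je^{-\beta z}),\qquad
\ell_i=\ell\bigl(\tfrac12B_0V+\tfrac12\delta_i\bigr)=\frac{M_1+ie^{-\beta i}}{M_0+e^{-\beta i}} .
$$

Then $M_0=e^{-x}$ and $\ell_1-\ell_0\ge e^{-\beta}/2$. Also, $(M_0+e^{-\beta i})\dot\ell_i=\dot M_1-\ell_i\dot M_0$. Subtracting these two equations shows that $|\dot\ell_i|\ge c\Gamma$ for some $i$. Take the corresponding mixture as the output.

**Fixing the sign.** If this derivative $\dot\ell$ is positive, pass the output through

$$
\nu\mapsto(1-p)\delta_0+pB_1^m\nu,\qquad p=\tfrac12(1-1/\beta).
$$

Note that $\beta>1$ because $b\ge1$. The new tilted mean $\tilde\ell$ is at most $p$. Its gradient $\phi$ is a positive multiple of $e^{-\beta z}(z-\tilde\ell)$, so $\phi'(1)\le-c$. With $w=\gamma^m$, equations (2) and (3) show that the derivative of $\tilde\ell$ is $pw[\phi'(1)\dot\ell+O(w\Gamma)]$. This is at most $-c\Gamma$ for a sufficiently small constant $w$.

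We now have a map $\Phi$ from the anchors to an output law, whose derivative has norm at most $C\Gamma$. Set $\nu_*=\Phi(U,\dots,U)$. The chosen anchor perturbations produce an output perturbation $u$ with $D\ell(\nu_*)u\le-c\Gamma$.

**Closing the loop.** For a new $w=\gamma^m\le1/2$, define

$$
E_v(\nu)=U+\frac12\int_{I_v}\bigl(B_r^m\nu-B_r^m\nu_*\bigr)\,dr,\qquad F(\nu)=\Phi\bigl((E_v(\nu))_v\bigr).
$$

By (3), the subtracted measure has density at most $1/[2(1-w)]\le1$. Thus $E_v$ is a mixture of a constant law and backups of $\nu$. It follows that $F$ is realizable and smooth, with $F(\nu_*)=\nu_*$.

For a 1-Lipschitz function $\psi$,

$$
\frac{d}{dz}\int_{I_v}\psi\bigl((1-w)r+wz\bigr)\,dr=\frac w{1-w}\bigl[\psi(r_v')-\psi(r_v)+O(w)\bigr].
$$

Together with (2) and (3), this gives, in operator norm,

$$
DE_v(\nu_*)=\frac w{2(1-w)}\Bigl[(\delta_{r_v'}-\delta_{r_v})\otimes D\ell(\nu_*)+O(w)\Bigr].
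$$

Consequently $L=\Lambda_0(\Pi+O(w))$, where $\Lambda_0\le-cw\Gamma$ and $\Pi=u\otimes D\ell(\nu_*)/[D\ell(\nu_*)u]$ is a rank-one projection of norm at most $C$.

The resolvent of $\Pi$ is $\Pi/(\zeta-1)+(I-\Pi)/\zeta$. Fix $w$ sufficiently small, independently of $\Gamma$. Then $\Pi+O(w)$ has one simple eigenvalue within $1/4$ of one, and the rest of its spectrum lies within $1/4$ of zero. That eigenvalue is real by conjugation symmetry. Taking $\Gamma$ large makes the corresponding eigenvalue $\Lambda$ of $L$ less than $-1$, and $\Lambda^{-k}L^k$ converges to its spectral projection. ∎

Call $y(\mu)=\varphi(\mu-\nu_*)$ the *signal* of a law $\mu$. The next proof uses Poincaré's classical rescaling of iterates near an unstable fixed point.

**Lemma 7 (Arbitrary functions of signals).** *Under the hypotheses of Lemma 6, there is a continuous curve $\Theta:\mathbb R\to\mathcal P$ with $y(\Theta(t))=t+O(t^2)$ such that*

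$$
(\mu_1,\dots,\mu_k)\longmapsto\Theta\bigl(h(y(\mu_1),\dots,y(\mu_k))\bigr)
$$

*is realizable for every continuous $h:\mathbb R^k\to\mathbb R$.*

*Proof.* Constants may now depend on $F$. In the equivalent norm $\sup_{j\ge0}\|\Lambda^{-j}L^j\xi\|$, we have $\|DF(\nu)\|\le|\Lambda|(1+C\|\nu-\nu_*\|)$. For every $M$, laws $\nu,\nu'$ within $M|\Lambda|^{-j}$ of $\nu_*$ therefore satisfy

$$
\begin{aligned}
\|F^j\nu-F^j\nu'\|&\le C_M|\Lambda|^j\|\nu-\nu'\|,\\
\|F^j\nu-\nu_*-L^j(\nu-\nu_*)\|&\le C_M|\Lambda|^{2j}\|\nu-\nu_*\|^2 .
\end{aligned} \tag{7}
$$

For small $M$, the first bound follows by induction, since the distances to $\nu_*$ are bounded by a geometric series. Larger $M$ adds boundedly many steps, which are covered by the global Lipschitz constant of $F$. The second bound follows by summing the one-step Taylor remainders.

Let $\xi=\kappa(\mu-\nu_*)$ with $\kappa\in\mathbb R$. For large $m$ of the appropriate parity, $\nu_m=\nu_*+\Lambda^{-m}\xi$ is a mixture of $\mu$ and $\nu_*$. For fixed $j$ and $m\to\infty$, the second bound in (7) gives

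$$
F^{m-j}\nu_m=\nu_*+\Lambda^{-j}\varphi(\xi)u_*+O(\Lambda^{-2j})+o(1),
$$

uniformly in $\mu$ and bounded $\kappa$. Applying $F^j$ and the first bound to two such sequences yields

$$
\limsup_{m,m'\to\infty}\|F^m\nu_m-F^{m'}\nu'_{m'}\|\le C\bigl(|\varphi(\xi)-\varphi(\xi')|+|\Lambda|^{-j}\bigr).
$$

Let $j\to\infty$. Then $F^m\nu_m$ converges uniformly in $\mu$ to a limit $\Theta(\kappa y(\mu))$, where $\Theta$ is locally Lipschitz. This map of $\mu$ is realizable for every real $\kappa$. Equation (7) also gives $\Theta(t)=\nu_*+tu_*+O(t^2)$.

Write $y_i=y(\mu_i)$ and take any real $\kappa_0,\dots,\kappa_k$. Average the laws $\Theta(\epsilon\kappa_0),\Theta(\epsilon\kappa_1y_1),\dots,\Theta(\epsilon\kappa_ky_k)$, and apply the preceding map with $\kappa=(k+1)/\epsilon$. Letting $\epsilon\to0$ shows that $\Theta(\kappa_0+\sum_i\kappa_iy_i)$ is realizable.

The function $\vartheta=y\circ\Theta$ is continuous, bounded, and nonconstant. For any such function, linear combinations of the maps $\vartheta(\kappa_0+\sum_i\kappa_iy_i)$ are uniformly dense in the continuous functions on every compact set (Hornik, 1991). Composing two layers of the preceding construction proves the lemma. ∎

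### A.6 Completion of the Proofs

**From formulas to MDPs.** Consider a finite system of equations, each setting one law equal to a formula in the unknown laws. After an arbitrarily small change, all weights and rewards are rational, and all constants have finite rational support.

Create one state for each unknown and one for the argument of each backup. Merge nested mixtures. Represent a constant $\delta_z=B_z\delta_z$ by an edge to an absorbing state with reward $z$. If an unknown occurs directly in an inner mixture, replace it by the edges of its own state. Every state is now a mixture of backups. Treat each edge as a deterministic action, chosen by the policy with the given weight.

Solutions of the equations extend to fixed points of this MDP. Conversely, an $\varepsilon$-fixed point satisfies each equation up to $C\varepsilon$, where $C$ depends only on the set of formulas used. This follows from Lemma 1 and, at the absorbing states, from the conjugacy to a contraction.

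**Nonuniqueness from unbounded gain.** Suppose $b\ge1$ and $G=\infty$. Choose $t_1$ with $y(\Theta(t_1))>0$ and set $\bar y=y/y(\Theta(t_1))$. The laws $\Theta(0)$ and $\Theta(t_1)$ then have $\bar y=0$ and $\bar y=1$. Let $\chi_{l,l'}$ be the continuous ramp that equals zero below $l$ and one above $l'$.

By Lemma 7, some formula $F_0$ approximates $\mu\mapsto\Theta(t_1\chi_{1/3,2/3}(\bar y(\mu)))$ with error at most $1/6$ in $\bar y$. It maps each of the disjoint nonempty compact convex sets $\{\bar y\le1/3\}$ and $\{\bar y\ge2/3\}$ into itself. Schauder's theorem gives two fixed points. The same argument applies to every continuous map sufficiently close to $F_0$.

**Hardness from unbounded gain.** Pure-Circuit asks for values in $\{0,1,\bot\}$ on the nodes of a possibly cyclic circuit, where each node is the output of exactly one gate. There are two gate types:

- NOR must output $1$ if both inputs are $0$, and $0$ if either input is $1$.
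- PURIFY has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input when the input is in $\{0,1\}$.

This problem is PPAD-complete (Deligkas et al., 2022, Theorem 2.1).

Read a law as $0$ if $\bar y\le1/3$, as $1$ if $\bar y\ge2/3$, and as $\bot$ otherwise. For NOR and the two outputs of PURIFY, apply Lemma 7 to

$$
t_1\bigl[1-\chi_{1/3,2/3}(\max(\bar y_1,\bar y_2))\bigr],\qquad t_1\chi_{1/3,1/2}(\bar y),\qquad t_1\chi_{1/2,2/3}(\bar y).
$$

Fix three formulas with error at most $1/6$ in $\bar y$. A circuit then becomes an MDP of linear size. For a sufficiently small constant $\varepsilon_0$, every $\varepsilon_0$-fixed point has total error at most $1/3$ at each gate output. It therefore decodes to a solution of the circuit.

For membership, round returns to a grid of mesh $\varepsilon/2$. The operator becomes a Lipschitz self-map of a product of simplices, which can be evaluated to any precision in polynomial time. Finding an approximate fixed point of such a map is in PPAD (Etessami and Yannakakis, 2010).

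*Proof of Theorem 2.* Fix $\gamma$, and let $\mathcal N$ be the set of $b$ for which some finite MDP has several fixed points. Scaling rewards down shows that $\mathcal N$ is upward closed. It is nonempty by Proposition 2 and contained in $[1,\infty)$ by Theorem 1.

If $b\in\mathcal N$, Lemma 4 gives $G=\infty$, and the constructions above prove part 2. The formula $F_0$ depends continuously on $b$, so nonuniqueness persists at nearby values. Thus $\mathcal N=(b_c,\infty)$ for some $b_c\ge1$.

If $1\le b\le b_c$, then $G<\infty$, since unbounded gain would give nonuniqueness. Iterate $(1-\lambda)\mathcal T+\lambda U$ with $\lambda=\varepsilon/2$. Its fixed point is an $\varepsilon/2$-fixed point of $\mathcal T$. By Lemma 3, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ sweeps bring the iterate within $c\varepsilon$ of it. The same lemma shows that an error $\tau$ per sweep causes total error $O(\tau/\varepsilon^2)$. Rounding to accuracy $c\varepsilon^3$ therefore gives a polynomial-time algorithm. For $b<1$, iterate $\mathcal T$ itself and use Theorem 1. ∎

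*Proof of Theorem 3.* The lower bound is Theorem 1, and the first upper bound is Proposition 2. For the least $T$ with $\gamma^T\le1/3$, we have $\gamma^{T-1}(1-\gamma^T)^2>4/27$. This gives the uniform bound.

Taking $T=1$ gives $\limsup_{\gamma\to0}b_c\le\log9$. If $b<\log9$, then $2\tanh(b/4)<1$, and the remaining terms in Lemma 2 total at most $b\gamma/[2(1-\gamma)]$. Hence $b\le b_c(\gamma)$ for all small $\gamma$. ∎

*Proof of Corollary 1.* Fix the formula $F_0$ for discount $1/3$ and $b=15$, so that $\beta=45$. Put $\eta=-g'(y_0)/g(y_0)$. For $\gamma$ near one, set $\Delta=\beta(1-\gamma)/(\gamma\eta)$, use rewards $(1-\gamma)(y_0+\Delta r)$, and write returns as $y_0+\Delta z$. Uniformly for $z\in[0,1]$,

$$
g(y_0+\Delta z)=g(y_0)\exp\bigl[-\eta\Delta z+o(1-\gamma)\bigr].
$$

A backup reweighted by $g$ therefore differs from $B_r$ by $o(1-\gamma)$ in $W_1$. By the conjugacy, $B_r^k$ is $C\gamma^k$-Lipschitz, with $C$ depending only on $\beta$. Thus $T$ consecutive $g$-backups differ from $B_r^T$ by $o(1)$, uniformly in $T$.

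Choose $T$ so that $\gamma^T\to1/3$ as $\gamma\to1$, and replace each backup in $F_0$ by $T$ consecutive $g$-backups. By (3), the resulting continuous map converges uniformly to $F_0$. For $\gamma$ close to one it has two fixed points, and so does the corresponding MDP. ∎
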